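\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Conv}{Conv}
\def\bE{\mathbb{E}}\def\bN{\mathbb{N}}\def\bP{\mathbb{P}}\def\bR{\mathbb{R}}\def\bZ{\mathbb{Z}}
\def\cB{\mathcal{B}}\def\cF{\mathcal{F}}\def\cG{\mathcal{G}}\def\cH{\mathcal{H}}\def\cN{\mathcal{N}}
\def\cQ{\mathcal{Q}}\def\cR{\mathcal{R}}\def\cS{\mathcal{S}}\def\CNN{\mathcal{CNN}}

\title{Sharp rates of approximation and learning for\\ norm constrained convolutional neural networks}
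\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well convolutional neural networks (CNNs) of depth $L$, whose layer norms have product at most $M$, approximate $\alpha$-H\"older functions of $d$ variables. For every $\alpha>0$ and a suitable fixed number of channels, the error is of exact order $(L\min\{L,\log(LM)\})^{-\alpha/d}$ once $M$ exceeds a power of $L$. The critical power is $\max\{d_*-\alpha,0\}/d$, where $d_*=\max\{2,d/2\}$. In terms of the norm alone, the error is $M^{-\alpha/(d_*-\alpha)+o(1)}$ for $\alpha<d_*$. This also holds for fully connected networks, and closes a polynomial gap between the known bounds. The lower bound uses a new complexity estimate that does not depend on depth or width. As applications, CNN estimators attain the minimax rates for regression and for classification with hinge loss, for all smoothness and without logarithmic factors.
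\end{abstract}

\section{Introduction}

The approximation of smooth functions by fully connected ReLU networks is now well understood in terms of network size \cite{yarotsky2017,yarotsky2018,lu2021,siegel2023}. Nagler \cite{nagler2026} recently obtained the exact rate in width and depth for networks with bounded parameters, and deduced the minimax regression rate with no logarithmic loss. Less is known when the product of the layer norms is constrained, although this product controls the Lipschitz constant and the generalization error \cite{neyshabur2015,golowich2020}. Under such a constraint, the upper bounds of \cite{jiao2023,yangzhou2025} and the lower bound of \cite{jiao2023} have different exponents.

This paper concerns convolutional neural networks (CNNs), whose approximation theory was developed in \cite{zhou2020,oono2019,shen2022cnn} among other works. Our starting point is a theorem of Yang, Feng and Zhou \cite{yfz}. They showed that CNNs with six channels, depth $L$ and norm constraint $M$ approximate $\alpha$-H\"older functions on $[0,1]^d$ with error $O(L^{-\alpha/d})$, provided that
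\begin{equation}\label{old}
\alpha<(d+3)/2\quad\text{and}\quad M\gtrsim L^{\frac{3d+3-2\alpha}{2d}}.
\end{equation}
They derived learning rates that are optimal up to logarithms, and left higher smoothness open.

We remove the restriction on $\alpha$, lower the required norm to its critical exponent, and find the exact approximation rate. Write $d_*:=\max\{2,d/2\}$. The contributions are as follows.
\begin{enumerate}[label=(\arabic*)]
\item For all $\alpha>0$, the error has exact order $(L\min\{L,\log(LM)\})^{-\alpha/d}$ when $M\ge CL^\gamma$, $\gamma\ge0$. Six channels suffice if $\gamma>(d+1-\alpha)/d$, which covers \eqref{old}. A larger fixed number of channels suffices if $\gamma>(d_*-\alpha)/d$. In particular, $M$ can be a constant when $\alpha>d_*$. We also obtain the sharp dependence of the rate on the number of channels.
\item The exponent $d_*$ is optimal. For $\alpha<d_*$, the best error over all depths and channel sizes is $M^{-\alpha/(d_*-\alpha)+o(1)}$. To prove this, we bound the Gaussian complexity on $n$ points by $O(M\sqrt{\log n/n})$, uniformly in the size of the network.
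\item Least squares over CNNs attains the regression rate $n^{-2\alpha/(2\alpha+d)}$ for all $\alpha>0$.
\item Under the Tsybakov noise condition, CNN classifiers with hinge loss attain the minimax rate for all $\alpha>0$, again without logarithms.
\end{enumerate}

Section \ref{sec:cnn} contains the approximation theorems and the complexity estimates. Regression is treated in Section \ref{sec:reg} and classification in Section \ref{sec:class}. Section \ref{sec:con} lists what remains open. Proofs that are not in the main text are in the Supplementary Materials.

\subsection{Notations}

The dimension $d\ge2$ is fixed. We write $[i:j]=\{i,\dots,j\}$, $[j]=[1:j]$, $a\lor b=\max\{a,b\}$ and $\sigma(t)=t\lor0$. Univariate functions act on vectors entry by entry. For functions, $\|\cdot\|_\infty$ is the supremum norm on $[0,1]^d$, and $\cN(\epsilon,\cF)$ is the $\epsilon$-covering number of $\cF$ in this norm. The truncation of $f$ to $[-B,B]$ is $\pi_Bf$. We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on quantities that are held fixed, such as $d,\alpha,\rho$. The relation $X\asymp Y$ means $X\lesssim Y\lesssim X$.

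\section{Convolutional neural networks}\label{sec:cnn}

We use the networks of \cite{yfz} without change. Fix a filter size $s\in[2:d]$. A filter $w\in\bR^{s\times J'\times J}$ and a bias $b\in\bR^{J'}$ define a map $\bR^{d\times J}\to\bR^{d\times J'}$ by
\[
(\Conv_{w,b}(z))_{i,j'}=\sum_{j=1}^J\sum_{t=1}^s w_{t,j',j}\,z_{i+t-1,j}+b_{j'},
\]
where $z_{i,j}=0$ for $i>d$. Its norm is $\|(w,b)\|=\max_{j'}(\sum_{t,j}|w_{t,j',j}|+|b_{j'}|)$. A CNN of depth $L$ with $J$ channels is a function
\[
f_\theta(x)=\big\langle w^{(L)},\sigma\circ\Conv_{w^{(L-1)},b^{(L-1)}}\circ\cdots\circ\sigma\circ\Conv_{w^{(0)},b^{(0)}}(x)\big\rangle,\qquad x\in[0,1]^d.
\]
Here the input has one channel, all hidden layers have $J$ channels, and $w^{(L)}\in\bR^{d\times J}$. The class $\CNN(s,J,L,M)$ consists of those $f_\theta$ with
\[
\kappa(\theta):=\|w^{(L)}\|_1\prod_{\ell=0}^{L-1}\big(\|(w^{(\ell)},b^{(\ell)})\|\lor1\big)\le M.
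\]
We use three facts from \cite{yfz}. The class increases with $J$, $L$ and $M$. Each member can be rescaled so that all hidden layers have norm at most one and $\|w^{(L)}\|_1\le M$. Finally, for $J,L\ge2$, $M\ge1$ and $0<\epsilon<1$,
\begin{equation}\label{entropy}
\log\cN(\epsilon,\CNN(s,J,L,M))\lesssim J^2L\log(JLM/\epsilon).
\end{equation}

\subsection{Approximation}

The $\alpha$-H\"older norm of a function on $\bR^d$ is the maximum of the supremum norms of its derivatives of order less than $\alpha$ and the H\"older seminorms, with exponent $\alpha+1-\lceil\alpha\rceil$, of its derivatives of order $\lceil\alpha\rceil-1$. On $[0,1]^d$ one takes the infimum over extensions. Let $\cH^\alpha(R)$ be the ball of radius $R$ in the latter norm, and put
\[
E(J,L,M):=\sup_{h\in\cH^\alpha(1)}\ \inf_{f\in\CNN(s,J,L,M)}\|h-f\|_\infty .
\]
Our main result is the following upper bound. Recall that $d_*=\max\{2,d/2\}$.

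\begin{theorem}\label{upper}
Let $\alpha>0$ and $\rho>d_*$. There are an integer $J_\rho\ge6$, depending only on $d$ and $\rho$, and a constant $C_0\ge1$ such that, for $J\ge J_\rho$, $L\ge\log^4J$ and $M\ge C_0J^4$,
\[
E(J,L,M)\lesssim\big(J^2L\min\{\log(LM),L\log J\}\big)^{-\alpha/d}+
\begin{cases}(M/J^4)^{-\frac{\alpha}{\rho-\alpha}},&\alpha<\rho,\\ 0,&\alpha\ge\rho.\end{cases}
\]
If $\rho>d+1$, one can take $J_\rho=6$.
\end{theorem}

Both terms have counterparts from below.

\begin{theorem}\label{lower}
Let $\alpha>0$ and $J,L,M\ge2$. Then
\begin{align}
E(J,L,M)&\gtrsim\big(J^2L\min\{\log(JLM),L\log(JL),JL\}\big)^{-\alpha/d},\label{low1}\\
E(J,L,M)&\gtrsim M^{-\frac{\alpha}{2-\alpha}}\qquad\text{if }\alpha<2,\label{low2}\\
E(J,L,M)&\gtrsim\big(M\sqrt{\log M}\big)^{-\frac{\alpha}{d/2-\alpha}}\qquad\text{if }\alpha<d/2.\label{low3}
\end{align}
\end{theorem}

\begin{corollary}\label{sharp}
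Let $\alpha>0$, $\rho>d_*$, and let $\gamma\ge0$ satisfy $\gamma>(\rho-\alpha)/d$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item For fixed $J\ge J_\rho$, all $L\ge2$ and all $M\ge C_0J^4L^\gamma$,
\[
E(J,L,M)\asymp\big(L\min\{L,\log(LM)\}\big)^{-\alpha/d}.
\]
\item Uniformly over $J\ge J_\rho$, $L\ge\log^4J$ and $C_0J^4(J^2L)^\gamma\le M\le J^L$,
\[
E(J,L,M)\asymp\big(J^2L\log(LM)\big)^{-\alpha/d}.
\]
\item If $\alpha<d_*$, then $\inf_{J,L}E(J,L,M)=M^{-\frac{\alpha}{d_*-\alpha}+o(1)}$ as $M\to\infty$.
\end{enumerate}
\end{corollary}

To compare with \cite{yfz}, take $J=6$ and $d+1<\rho<3(d+1)/2$. Part (1) shows that the networks of \cite{yfz}, under hypothesis \eqref{old}, already have error $O((L\log L)^{-\alpha/d})$, and that no upper bound on $\alpha$ is needed. As $M$ increases to $e^L$, the rate improves to $L^{-2\alpha/d}$, and larger weights bring no further gain. On the other hand, if $M\lesssim L^\gamma$ with $0\le\gamma<(d_*-\alpha)/d$, then \eqref{low2} or \eqref{low3} rules out even the rate $L^{-\alpha/d}$, for any number of channels. Table \ref{table} lists related results.

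\begin{table}[ht]
\centering\footnotesize
\caption{Approximation rates in terms of the depth $L$. FC stands for fully connected networks of fixed width. In the last row, $\gamma\ge0$ is any number greater than $(d_*-\alpha)/d$.}\label{table}
\smallskip
\begin{tabular}{|c|c|c|c|c|}\hline
&Architecture&Weight constraint&Smoothness&Rate\\\hline
\cite{oono2019}&CNN, residual blocks&magnitude&$\alpha>0$&$(L/\log L)^{-\alpha/d}$\\\hline
\cite{shen2022cnn}&CNN, downsampling&none&Sobolev&$(L/\log L)^{-2\alpha/d}$\\\hline
\cite{yfz}&CNN&$\kappa\lesssim L^{(3d+3-2\alpha)/(2d)}$&$\alpha<(d+3)/2$&$L^{-\alpha/d}$\\\hline
\cite{nagler2026}&FC&magnitude&$\alpha>0$&$L^{-2\alpha/d}$\\\hline
\cite{shi2026}&FC&bounded split spectral norm&$\alpha>d/2+1$&$(L/\log L)^{-\alpha/d}$\\\hline
Here&CNN&$\kappa\le M$, $CL^\gamma\le M\le e^L$&$\alpha>0$&$(L\log(LM))^{-\alpha/d}$\\\hline
\end{tabular}
\end{table}

The closest recent results concern fully connected networks. For width $W$, Nagler \cite{nagler2026} proves the rate $(W^2L^2\log W)^{-\alpha/d}$, with no relation between $W$ and $L$. His parameters are bounded, which allows a norm product as large as $W^{O(L)}$. That rate corresponds to the endpoint $M=J^L$ of part (2). Shi, Chen, Huang and Wang \cite{shi2026} keep a different norm product bounded, and obtain the rate $(L/\log L)^{-\alpha/d}$ for $\alpha>d/2+1$. Like theirs, the quantity $\kappa$ controls the Lipschitz constant, and with $\kappa$ bounded we obtain $(L\log L)^{-\alpha/d}$ for $\alpha>d_*$. A logarithmic gain of this type was found by Yarotsky \cite{yarotsky2017b} for univariate Lipschitz functions, without a norm constraint. Sharp tradeoffs between size and parameter magnitude, for a special activation and $\alpha\le1$, are in \cite{li2026}.

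Part (3) also holds for the norm constrained fully connected networks of Jiao, Wang and Yang \cite{jiao2023}. Indeed, these contain our CNNs, and our proofs of \eqref{low2} and \eqref{low3} apply to them unchanged. The upper bounds known to us are $M^{-\alpha/(d+1)}$ \cite{jiao2023} and, through shallow networks, $M^{-2\alpha/(d+3-2\alpha)}$ \cite{yangzhou2025}. The lower bound of \cite{jiao2023} is $(M\sqrt L)^{-2\alpha/(d-2\alpha)}$. Thus depth lowers the critical smoothness $(d+3)/2$ of the shallow bound to $d_*$. The analogous question for errors in Sobolev norms is raised in \cite{liyang2026}.

We describe our constructions as programs, which keep track of the norm of each intermediate value separately.

\begin{definition}
A \emph{program} of width $W$ has $W$ registers. Each holds a nonnegative function $z_j$ on $[0,1]^d$ and a number $\cost(z_j)$, all initially zero. In one step, all registers are overwritten simultaneously. Each receives either a coordinate $x_i$, with cost $1$, or a function $\sigma(\sum_ja_jz_j+b)$, with cost $\sum_j|a_j|\cost(z_j)+|b|$. The depth is the number of steps. The output is an affine combination $\sum_ja_jz_j+b$ of the final contents, and the cost of the program is $\sum_j|a_j|\cost(z_j)+|b|$.
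\end{definition}

The cost is a path norm. The next lemma adapts to CNNs the rescaling that relates path norms to norm products \cite{neyshabur2015}. As in \cite{yfz}, one channel stores the input.

\begin{lemma}\label{compile}
The output of a program of width $W$, depth $D$ and cost $M$ belongs to $\CNN(s,W+1,dD+1,M)$.
\end{lemma}

A multilevel spline expansion with bounded integer coefficients reduces Theorem \ref{upper} to the problem of separating two sets. Quantized multilevel expansions were used for a similar purpose in \cite{siegel2023}. The next lemma is the main step. Its parameter $\beta$ is the number of bits stored in each weight.

\begin{lemma}\label{separate}
For each $\rho>d_*$ there is an integer $W_\rho\ge4$, equal to $4$ if $\rho\ge d+1$, with the following property. Let $W\ge W_\rho$ and $k\ge0$ be integers, and let $\beta\ge1$. Suppose that $A_0,A_1\subseteq[0,1]^d$ are at $\ell^\infty$-distance at least $2^{-k}$. Then some $\Gamma:[0,1]^d\to[0,1]$, equal to $0$ on $A_0$ and to $1$ on $A_1$, is computed by a program of width $W$ with
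\[
\text{depth}\lesssim\frac{2^{kd}}{W^2\beta}+\frac{\beta}{\log W}+(k+1)^2,\qquad
\text{cost}\lesssim W^3\,2^{k\rho+9\beta}.
\]
\end{lemma}

The exponent $d_*$ arises as follows. We expand a function on the dyadic grid of level $k$ in orthogonal $\pm1$-valued functions, one group of binary digits at a time, with the finest digits outermost. Reading a digit of level $j$ costs $4^j$. By orthogonality, the coefficients that multiply this cost have absolute sum about $2^{(k-j)d/2}$. The largest of the products $2^{(k-j)d/2}4^j$ is $2^{kd_*}$.

\subsection{Complexity}

The bound \eqref{entropy} grows with the size of the network. For \eqref{low2} and \eqref{low3} we need estimates that do not. Define classes of functions on $[0,1]^d$ by
\[
\cG_0=\{0,1,x_1,\dots,x_d\},\qquad\cB_\ell=\conv(\cG_\ell\cup-\cG_\ell),\qquad\cG_{\ell+1}=\{\sigma(g):g\in\cB_\ell\}.
\]
They increase with $\ell$, and the members of $\cG_\ell$ take values in $[0,1]$. Let $\cB=\bigcup_\ell\cB_\ell$. After rescaling, every neuron in layer $\ell$ of a CNN lies in $\cG_\ell$. Hence
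\begin{equation}\label{ball}
\CNN(s,J,L,M)\subseteq M\cB .
\end{equation}
We first show that $\cB$ is uniformly close to $\cB_\ell$.

\begin{lemma}\label{reduce}
For $f\in\cB$ and $\ell\ge1$, there is $g\in\cB_\ell$ with $\|f-g\|_\infty\le2/\sqrt\ell$.
\end{lemma}
\begin{proof}
Represent $f$ by a finite tree with leaves in $\cG_0$. Each internal node $v$ forms $g_v=\sum_ua_uf_u$ from its children, where $\sum_u|a_u|=1$. Its value is $f_v=\sigma(g_v)$, except at the root, where $f_v=g_v$. Let $\delta=\ell^{-1/2}$. We modify the tree from the leaves upwards, and mark the new values by tildes. The ReLU at $v$ is deleted if $\min_x\tilde g_v(x)\ge-\delta$, and is kept otherwise.

We claim that $\|f_v-\tilde f_v\|_\infty\le\delta$ at every node. By induction, $\|g_v-\tilde g_v\|_\infty\le\delta$. This suffices unless the ReLU at $v$ was deleted. In that case $\tilde g_v+\delta\ge0$, so $\tilde g_v-\delta\le g_v\le\sigma(g_v)\le\tilde g_v+\delta$, as required.

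Walk from $v$ to a leaf, choosing each child $u$ with probability $|a_u|$. Let $t_v$ be the expected number of kept ReLUs on the walk. Consider the norm $\|g\|_*=\|\sigma(g)\|_\infty+\|\sigma(-g)\|_\infty$. It is at most one at the leaves, and a kept ReLU decreases it by at least $\delta$. By induction,
\[
\|\tilde f_v\|_*+\delta t_v\le1 .
\]
So the walk from the root meets more than $\ell$ kept ReLUs with probability at most $1/(\delta\ell)$. Replace by zero every node that carries the $(\ell+1)$-th kept ReLU on its path from the root. Since $\|\tilde f_v\|_\infty\le1$ and $\sigma$ is $1$-Lipschitz, the value at the root changes by at most this probability. The new tree has at most $\ell$ ReLUs on each path, so its value lies in $\cB_\ell$. The total error is at most $\delta+1/(\delta\ell)$.
\end{proof}

\begin{theorem}\label{gauss}
Let $n\ge2$, $x^1,\dots,x^n\in[0,1]^d$, and let $\xi$ be a standard Gaussian vector in $\bR^n$. For an absolute constant $C$,
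\[
\bE\sup_{f\in\cB}\sum_{i=1}^n\xi_if(x^i)\le C\sqrt{n\log(nd)}.
\]
\end{theorem}
\begin{proof}
Identify functions with their vectors of values. Let $\lambda=\sqrt{32\log n}$ and
\[
Z_\ell(\xi)=\sup_{f\in\cG_\ell}\big(\langle\xi,f\rangle+\lambda\|f\|_2\big)\ge0 .
\]
The Sudakov--Fernique inequality, in the form given in \cite{vitale2000}, says that of two Gaussian processes with the same mean function, the one with smaller increments in $L^2$ has the smaller expected supremum. As $\sigma$ is $1$-Lipschitz,
\[
\bE Z_{\ell+1}\le\bE\sup_{g\in\cB_\ell}\big(\langle\xi,g\rangle+\lambda\|\sigma(g)\|_2\big)
=\bE\max\Big\{Z_\ell(\xi),\ \sup_{f\in\cG_\ell}\langle-\xi,f\rangle\Big\}.
\]
The equality holds because the expression is convex in $g$, while $\sigma(f)=f$ and $\sigma(-f)=0$ for $f\in\cG_\ell$.

For $j\ge0$ let $r_j=2^{-j}\sqrt n$. Let $S_j(\xi)$ be the supremum of $\langle\xi,f\rangle$ over $f\in\cG_\ell$ with $r_j/2<\|f\|_2\le r_j$, omitting those $j$ for which there is no such $f$. Since $Z_\ell(\xi)\ge S_j(\xi)+\lambda r_j/2$,
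\[
\bE Z_{\ell+1}-\bE Z_\ell\le\sum_j\bE\,\sigma\big(S_j(-\xi)-S_j(\xi)-\lambda r_j/2\big).
\]
The function $S_j(-\xi)-S_j(\xi)$ has mean zero and is $2r_j$-Lipschitz. By Gaussian concentration \cite{blm2013}, it exceeds $t>0$ with probability at most $\exp(-t^2/(8r_j^2))$. Integrating over $t\ge\lambda r_j/2$ bounds the $j$-th term by $\sqrt{2\pi}\,r_je^{-\lambda^2/32}$. Thus $\bE Z_{\ell+1}-\bE Z_\ell\le6/\sqrt n$, and
\[
\bE Z_n\le\bE Z_0+6\sqrt n\le\sqrt n\big(\sqrt{2\log(d+2)}+\lambda+6\big).
\]
By Lemma \ref{reduce} with $\ell=n$, the supremum over $\cB$ is at most $Z_n(\xi)+Z_n(-\xi)+2\|\xi\|_1/\sqrt n$. Taking expectations gives the result.
\end{proof}

Peeling off one layer at a time is the method of \cite{neyshabur2015,golowich2020}. For depth $L$, it gives $\sqrt{n(L+\log d)}$ in \cite{golowich2020}. A factor $\sqrt L$ also appears in the recent study \cite{nakhleh2026} of deep variation spaces, whose unit balls are close relatives of $\cB_\ell$. The new ingredients above are the term $\lambda\|f\|_2$, which makes a change of sign almost free, and Lemma \ref{reduce}.

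For $d\le4$ the decisive obstruction is univariate. The effect of truncation on second order variation is a classical topic \cite{savare1996}, and we claim no novelty for the next lemma; see also \cite{savarese2019,nakhleh2026}. For a continuous piecewise linear $g$ on $[0,1]$, let $V(g)$ be the total variation on $\bR$ of $g'$ extended by zero.

\begin{lemma}\label{variation}
If $f\in\cB$ and $g(t)=f(t,x_2,\dots,x_d)$, then $V(g)\le2$.
\end{lemma}
\begin{proof}
The bound holds on $\cG_0$, and $V$ is a seminorm. It remains to show $V(\sigma(g))\le V(g)$. Let $I$ be a maximal interval on which $g<0$. Let $u,v$ be the values of the extended derivative just before and just after $I$. Either $I$ contains $0$ or $1$, so that $uv=0$, or $g'$ takes both signs on $I$. In both cases the variation between $u$ and $v$ is at least $|u|+|v|$, which is its value after $g$ is replaced by zero on $I$. Now treat the intervals one at a time.
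\end{proof}

\section{Regression}\label{sec:reg}

Let $(X_i,Y_i)$, $i\in[n]$, be independent copies of $(X,Y)\in[0,1]^d\times\bR$. Let $\mu$ be the law of $X$ and $h(x)=\bE[Y|X=x]$. We assume that, for some $\tau>0$,
\begin{equation}\label{noise}
\bE[\exp(|Y|/\tau)\,|\,X]\le2\quad\text{almost surely}.
\end{equation}
Here and in the next section, empirical minimizers are assumed to exist and to be measurable.

\begin{theorem}\label{regression}
Assume \eqref{noise} and $h\in\cH^\alpha(R)$ with $\alpha,R>0$. Fix $B\ge R$, and fix $\rho,\gamma,J$ as in Corollary \ref{sharp}(1). Suppose that, for a sufficiently large constant $C$,
\[
CL_n^\gamma\le M_n\le e^{L_n},\qquad L_n\log(L_nM_n)\asymp n^{\frac d{2\alpha+d}}.
\]
If $\widehat f_n$ minimizes $\sum_i(f(X_i)-Y_i)^2$ over $\{\pi_Bf:f\in\CNN(s,J,L_n,M_n)\}$, then
\[
\bE\|\widehat f_n-h\|_{L^2(\mu)}^2\lesssim n^{-\frac{2\alpha}{2\alpha+d}}.
\]
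\end{theorem}

This is the minimax rate \cite{stone1982}. The bound of \cite{yfz} is $(\log^3n/n)^{2\alpha/(2\alpha+d)}$, for $\alpha<(d+3)/2$. Rates without logarithms were proved for fully connected networks with bounded parameters in \cite{ou2024}, when $\alpha=d=1$, and in \cite{nagler2026}. For $\alpha>d_*$ we may take $M_n$ constant. The estimator then has a bounded Lipschitz constant and attains the exact minimax rate. In \cite{shi2026} this combination was obtained up to logarithms for $\alpha>d/2+1$.

\begin{remark}
The setting of \cite{yfz} differs slightly. There $\bE\exp(cY^2)<\infty$ replaces \eqref{noise}, and the estimator is truncated at a level $\asymp\log n$ after the minimization. The oracle inequality of \cite{kohler2021} used there bounds the risk by a constant times $H\log^2n/n$ plus twice the squared approximation error, where $H$ bounds the entropy at a scale $\asymp1/(n\log n)$. Taking $H\asymp L_n\log(L_nM_n)\asymp(n/\log^2n)^{d/(2\alpha+d)}$ and using Corollary \ref{sharp} gives the rate $(\log^2n/n)^{2\alpha/(2\alpha+d)}$ in that setting, for every $\alpha>0$.
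\end{remark}

\section{Binary classification}\label{sec:class}

Now let $Y\in\{-1,1\}$ and $\eta(x)=\bP(Y=1|X=x)$. The Bayes classifier $f^*$ equals $1$ where $\eta\ge1/2$ and $-1$ elsewhere. For the hinge loss $\phi(t)=\sigma(1-t)$, put $\cR_\phi(f)=\bE[\phi(Yf(X))-\phi(Yf^*(X))]$. This quantity bounds the excess misclassification probability of the sign of $f$ \cite{zhang2004}. We assume the Tsybakov condition with exponent $q\in[0,\infty)$:
\begin{equation}\label{tsybakov}
\bP(|2\eta(X)-1|\le t)\le c_qt^q,\qquad t>0.
\end{equation}

\begin{theorem}\label{hinge}
Assume \eqref{tsybakov} and $\eta\in\cH^\alpha(R)$ with $\alpha,R>0$. Fix $\rho>d_*$, $J\ge J_\rho$ and $\gamma>(\rho\lor\alpha)/d$. Suppose that
\[
L_n^\gamma\le M_n\le e^{L_n},\qquad L_n\log(L_nM_n)\asymp n^{\frac d{(q+2)\alpha+d}}.
\]
If $\widehat f_n$ minimizes $\sum_i\phi(Y_if(X_i))$ over $\{\pi_1f:f\in\CNN(s,J,L_n,M_n)\}$, then
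\[
\bE\,\cR_\phi(\widehat f_n)\lesssim n^{-\frac{(q+1)\alpha}{(q+2)\alpha+d}}.
\]
\end{theorem}

This matches the minimax lower bound of \cite{audibert2007} for the excess misclassification probability. The corresponding result of \cite{yfz} has $n/\log^2n$ in place of $n$. It also requires $\alpha<(d+3)/2$ and $M_n\gtrsim L_n^{(3d+3)/(2d)}$.

\section{Conclusion}\label{sec:con}

Above a critical power of the depth, the approximation error of norm constrained CNNs is now known up to constants for every H\"older class. Below that power, the norm alone determines the exponent of the error, if enough channels are available. These results give minimax learning rates without logarithms.

Some questions remain. Our $J_\rho$ tends to infinity as $\rho\downarrow d_*$, and we do not know whether six channels reach the critical exponent. We have not determined the factor $M^{o(1)}$ in Corollary \ref{sharp}(3), or whether a bounded norm suffices at $\alpha=d_*$. The factor $J^4$ and the condition $L\ge\log^4J$ have not been optimized, and we have not treated the logistic loss.

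\appendix
\section*{Supplementary Materials}

\section{Basic properties of programs}

A register can be kept unchanged at no cost, since $\sigma(z)=z$. By induction, every register and every output is bounded in absolute value by its cost. We use the following rules.

\begin{enumerate}[label=(P\arabic*)]
\item \emph{Substitution.} If the coordinates loaded by a program are replaced by values of cost at most $c$, where $c\ge1$, then all costs are multiplied by at most $c$.

\item \emph{Summation.} Suppose each $f_i$ is computed with width $W$, depth $D_i$ and cost $M_i$. Then $\sum_ia_if_i$ is computed with width $W+1$, depth $1+\sum_i(D_i+1)$ and cost at most $3S$, where $S=\sum_i|a_i|M_i$. Indeed, put $S$ in the extra register, add the terms one after another, and subtract $S$ in the output. The running sum is never negative.

\item \emph{Clipping and subtraction.} The projection onto $[0,1]$ is $\clip(t)=\sigma(1-\sigma(1-t))$. It needs one register and adds $2$ to the cost. Also $\sigma(\sigma(a)-b)=\sigma(a-b)$ for $b\ge0$. So $\sigma(a-\sum_ib_i)$ can be computed by subtracting nonnegative terms $b_i$ one at a time.

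\item \emph{Tent map.} Let $T(t)=1-\sigma(2t-1)-\sigma(1-2t)$. Its iterates on $[0,1]$ are the sawtooth functions $T^j(t)=\dist(2^jt,2\bZ)$ of \cite{telgarsky2016}. With two registers, including the one that holds $t$, we can replace $t$ by $T^j(t)$ in $j+1$ steps, and $1+\cost$ is multiplied by at most $4^j$. With $W\ge2$ registers, $O(1+j/\log W)$ steps suffice, and the factor is at most $8^j$. For this, compose the representations
\[
T^i(t)=2^i\sigma(t)+2^{i+1}\sum_{v=1}^{2^i-1}(-1)^v\sigma(t-v2^{-i}),\qquad1\le i\le\log_2W,
\]
each of which multiplies $1+\cost$ by at most $2\cdot4^i\le8^i$.
\end{enumerate}

The next lemma is Yarotsky's multiplication \cite{yarotsky2017} in base $2^l$. A large base keeps the cost bounded.

\begin{lemma}\label{product}
Let $N,l\in\bN$, and let two registers hold $u,v\in[0,1]$. Using these and two more registers, one can compute in $O(N2^l)$ steps a value in $[0,1]$ within $4^{-Nl}$ of $uv$, with cost $\lesssim N(1+\cost(u)+\cost(v))$.
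\end{lemma}
\begin{proof}
Replace $u,v$ by $a=(u+v)/2$ and $b=|u-v|/2$. With $\psi(t)=t(1-t)$, we have $uv=a-b-\psi(a)+\psi(b)$. The piecewise linear interpolant of $\psi$ at the multiples of $2^{-l}$ is
\[
I(t)=(1-2^{-l})\sigma(t)-2^{1-l}\sum_{i=1}^{2^l-1}\sigma(t-i2^{-l}),
\]
and $\psi=I+4^{-l}\psi\circ T^l$. So replacing $\psi$ by $\sum_{j=0}^{N-1}4^{-jl}I\circ T^{jl}$ changes the formula for $uv$ by at most $4^{-Nl}$. The result is a linear combination of terms $\sigma(T^{jl}(t)-i2^{-l})$ with $t\in\{a,b\}$ and $0\le i<2^l$. For given $t$ and $j$, the absolute coefficients sum to at most $4^{1-jl}$, and each term costs at most $4^{jl}(1+\cost(t))$. Two registers hold the current iterates of $a$ and $b$, one is scratch space, and one accumulates the sum as in (P2). Finally, apply $\clip$.
\end{proof}

\section{Proofs for Section \ref{sec:cnn}}

\subsection{Proof of Lemma \ref{compile}}

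Channel $W+1$ carries $x$, by means of the identity filter $(1,0,\dots,0)$. The first entry of channel $j\le W$ carries $z_j/\cost(z_j)$, read as zero when the cost is zero. Each step is simulated by $d$ layers.

For an update $z=\sigma(\sum_ja_jz_j+b)$ of positive cost, the first layer uses the filters $(a_j\cost(z_j)/\cost(z),0,\dots,0)$ and the bias $b/\cost(z)$. The absolute values of these numbers sum to one. To load $x_i$, the first layer copies the channel carrying $x$, and the next $i-1$ layers apply the shift filter $(0,1,0,\dots,0)$. In all remaining layers the channel is kept by the identity filter.

One last layer keeps the registers and sets channel $W+1$ to the constant $1$. The output weights are $a_j\cost(z_j)$ and $b$ on the first entries of the channels, and zero elsewhere. All hidden layers have norm at most one, so $\kappa(\theta)=M$.\qed

\subsection{Tables}

Let $\cQ_k$ be the set of closed dyadic cubes of side $2^{-k}$ in $[0,1]^d$. Fix $\delta\in(0,1/2)$, on which the implied constants in this subsection may depend, and put
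\[
G_k=\{y\in[0,1]^d:\dist(2^ky_i,\bZ)\ge\delta\text{ for all }i\in[d]\}.
\]
A \emph{table of level $k$} is a map $c:\cQ_k\to[-1,1]$. For $y\in G_k$, we write $c(y)$ for its value on the cube containing $y$. The programs below take $y$ as input.

It is well known that two layers of width $W$ can store about $W^2$ values; see \cite{lu2021}. The next lemma does this with control of the cost.

\begin{lemma}\label{dense}
For $W\ge3$ and $k\ge0$, every table of level $k$ is computed on $G_k$ by a program of width $W$, depth $\lesssim1+2^{kd}/W^2$ and cost $\lesssim W2^{k(d+1)}$.
\end{lemma}
\begin{proof}
After an affine change, $c$ takes values in $[0,1]$. Let $K=2^k$. For a cube $Q=\prod_i[l_i,r_i]$ with vertices in $K^{-1}\bZ^d$, put
\[
\chi_Q(y)=\sigma\Big(1-\sum_{i=1}^d\big[\sigma(1-K(y_i-l_i)/\delta)+\sigma(1-K(r_i-y_i)/\delta)\big]\Big).
\]
On $G_k$ this is the indicator of $Q$. By (P3), it is computed with width $2$, depth $O(1)$ and cost $O(K)$. If $W<d+4$, apply (P2) to $\sum_{Q\in\cQ_k}c(Q)\chi_Q$.

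Otherwise, let $a\ge1$ be the largest power of two with $a^2\le K$ and $3a^d+d+1\le W$. Divide $[0,1]^d$ into blocks of side $a^2/K$. By maximality, $4a^2>K$ or $a^d\gtrsim W$. So the number of blocks is $K^d/a^{2d}\lesssim1+K^d/W^2$.

Divide a given block into cubes $R_v=R_1+\tau_v$ of side $a/K$. Divide $R_1$ into cubes $Q_u\in\cQ_k$. Here $u,v\in[a^d]$. Compute
\[
y'=y-\sum_v\tau_v\chi_{R_v}(y),\qquad
F(y)=\sum_u\sigma\Big(\sum_vc(Q_u+\tau_v)\chi_{R_v}(y)+\chi_{Q_u}(y')-1\Big).
\]
Let $y\in G_k$. Then $y'\in G_k$. If $y$ is outside the block, $F(y)=0$. If $y\in Q_u+\tau_v$, then $y'\in Q_u$ and $F(y)=c(y)$.

The computation takes $O(1)$ steps. It uses $a^d$ registers to hold the $\chi_{R_v}$, $d$ for $y'$, and $2a^d$ to compute the $\chi_{Q_u}$ in parallel. As $\|\tau_v\|_\infty\le a^2/K$, each coordinate of $y'$ costs $O(a^{d+2})$. By (P1), $F$ costs $O(a^{2d+2}K)$. Summing over the blocks by (P2) gives the cost $O(a^2K^{d+1})$, and $a^2\le W$.
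\end{proof}

We now lower the exponent $d+1$. The random signs in the proof flatten a Hadamard transform, as in \cite{ailon2009}.

\begin{lemma}\label{nested}
Let $\rho>d_*$, and fix $m\in\bN$ with $(d+1)/(m+1)<\rho-d_*$. For $W\ge2m+d+4$ and $k\ge0$, there is a set $\cS\subseteq[0:k]$, with $k\in\cS$ and $|\cS|\le m+1$, such that every table of level $k$ is computed on $\bigcap_{j\in\cS}G_j$ by a program of width $W$, depth $\lesssim1+2^{kd}/W^2$ and cost $\lesssim W^32^{k\rho}$.
\end{lemma}
\begin{proof}
Let $w$ be the least integer with $2^{wd}\ge W^2(k+1)$, and let $l=\lfloor(k-w)/(m+1)\rfloor$. If $l\le0$, then $2^{kd}\lesssim W^2(k+1)$. Since $d+1\le3d/2$, Lemma \ref{dense} gives the cost $O(W^3(k+1)2^{kd/2})$, which suffices.

Assume $l\ge1$. Put $B=2^{ld}$, $k_i=k-(m-i)l$ and $\cS=\{k_0,\dots,k_m\}$. Then $w+l\le k_0\le w+l+m$, so
\begin{equation}\label{base}
2^{k_0d}\asymp W^2kB .
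\end{equation}
We show inductively that every table of level $k_i$ is computed on $G_{k_0}\cap\dots\cap G_{k_i}$ with width $W-m+i$, depth at most $D_i$ and cost at most $M_i$, where
\begin{align*}
D_0&\lesssim2^{k_0d}/W^2,&D_{i+1}&\lesssim B(D_i+B+k),\\
M_0&\lesssim W2^{k_0(d+1)},&M_{i+1}&\lesssim\sqrt{kB}\,\big(M_i+2^{l(d+1)}4^{k_i}\big).
\end{align*}
The case $i=0$ follows from Lemma \ref{dense} and \eqref{base}, as $W-m\ge W/2$.

Let $j=k_i$, and let $c$ be a table of level $j+l$. The map $T^j$ sends each $Q\in\cQ_j$ affinely onto $[0,1]^d$, and sends $G_{j+l}$ into $G_l$. For $P\in\cQ_l$, let $c(Q,P)$ be the value of $c$ on the subcube of $Q$ that is sent onto $P$. Since $B$ is a power of two, there is a Hadamard matrix $(H_{\omega,P})$ indexed by $\omega\in[B]$ and $P\in\cQ_l$. For signs $\zeta_P$, put
\[
r_\omega(P)=H_{\omega,P}\zeta_P,\qquad c_\omega(Q)=\frac1{AB}\sum_Pc(Q,P)r_\omega(P),\qquad A=\sqrt{2(kd+1)/B}.
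\]
If the signs are independent and uniform, Hoeffding's inequality gives $\bP(|c_\omega(Q)|>1)\le2e^{-kd-1}$. There are at most $2^{kd}$ pairs $(\omega,Q)$. So we can fix the signs in such a way that every $c_\omega$ is a table of level $j$.

By orthogonality, $c(Q,P)=A\sum_\omega c_\omega(Q)r_\omega(P)$. For $|u|\le1$ and $r=\pm1$, we have $ur=|u+r|-1$. Therefore, on $G_j\cap G_{j+l}$,
\[
c(y)=A\sum_{\omega=1}^B\Big(\big|c_\omega(y)+r_\omega(T^j(y))\big|-1\Big).
\]
To evaluate one summand, compute $c_\omega(y)$ by the induction hypothesis, and store $c_\omega(y)+1$ in one register. Store $T^j(y)$ in $d$ more registers. Then evaluate the table $r_\omega$ by Lemma \ref{dense} with width $3$. This second stage needs $d+4\le W-m$ registers and $O(B+k)$ steps. By (P1) and (P4), $r_\omega(T^j(y))$ costs $O(2^{l(d+1)}4^j)$. Taking the absolute value doubles the cost. Since $AB\asymp\sqrt{kB}$, rule (P2) completes the induction.

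By \eqref{base}, $B+k\lesssim2^{k_0d}/W^2$. Hence $D_m\lesssim B^m2^{k_0d}/W^2=2^{kd}/W^2$. Since $B^{m-i}=2^{(k-k_i)d}$, we also get
\[
M_m\lesssim k^{m/2}\Big(W2^{kd/2}2^{k_0(d/2+1)}+2^{l(d+1)}\max_i2^{(k-k_i)d/2+2k_i}\Big)
\lesssim W^3k^{m/2+1}2^{l(d+1)+kd_*}.
\]
The last step uses $d/2+1\le d$ and \eqref{base}. As $l\le k/(m+1)$, the choice of $m$ gives $M_m\lesssim W^32^{k\rho}$.
\end{proof}

\subsection{Proof of Lemma \ref{separate}}

The proof combines bit extraction \cite{bartlett1998} with the standard device of diagonally shifted dyadic grids; see \cite{chan1998}. If $\rho\ge d+1$, let $m=0$ and $W_\rho=4$, and compute tables by Lemma \ref{dense}. Otherwise, let $m$ be as in Lemma \ref{nested}, put $W_\rho=2m+d+5$, and use that lemma. Fix an odd integer $p>d(m+2)$, and let $\delta=1/(8p)$.

Put $k'=k+2$. Let $e$ be the largest integer in $[0:k']$ with $2^{ed}\le\beta$, and let $k''=k'-e$. Then $2^{k''d}\lesssim1+2^{kd}/\beta$. Let $\cS$ consist of $k'$ and the levels needed to compute tables of level $k''$ with width $W-1$. Thus $|\cS|\le m+2$. Write $G=\bigcap_{j\in\cS}G_j$. For each $t\in[0:p-1]$, we construct a function $\Gamma_t$ of the variable
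\[
y=\tfrac12\big(x+(t/p,\dots,t/p)\big)\in[0,1]^d .
\]
Loading $y_i$ takes two steps and costs at most one.

\emph{Encoding.} Call a cube of $\cQ_{k'}$ marked if it meets the image of $A_1$ under $x\mapsto y$. A marked cube does not meet the image of $A_0$, since the two images are at distance at least $2^{-k-1}$. List the $ed$ digits
\[
\mathbf 1\big(T^j(y_i)>1/2\big),\qquad i\in[d],\quad k''\le j<k',
\]
as $\epsilon_0,\dots,\epsilon_{ed-1}$, and put $\iota=\sum_v2^v\epsilon_v$. The index $\iota$ is constant on the interior of each cube of $\cQ_{k'}$, and it enumerates the subcubes of any $Q\in\cQ_{k''}$.

The map $T^2$ sends both $[0,1/4]$ and $[3/4,1]$ onto $[0,1]$. By taking successive preimages, we find $c(Q)\in[0,1]$ such that, for every $\iota$, the number $T^{2\iota}(c(Q))$ is at least $3/4$ if subcube $\iota$ of $Q$ is marked, and at most $1/4$ otherwise.

\emph{Decoding.} Compute the table $c$, and store it in a register $z$. For $v=0,\dots,ed-1$, compute $\epsilon_v$ and update
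\[
z\leftarrow\sigma(z-\epsilon_v)+T^{2^{v+1}}\big(\sigma(z+\epsilon_v-1)\big).
\]
On $G$, this keeps $z$ if $\epsilon_v=0$, and applies $T^{2^{v+1}}$ to it if $\epsilon_v=1$. So in the end $z=T^{2\iota}(c(y))$ on $G$.

On $G_{k'}$, the digit with indices $i,j$ equals $\clip(2^e(T^j(y_i)-1/2)/\delta)$. It needs two registers and $O(k+1)$ steps, and its cost is at most some $U\lesssim\beta4^k$. In the update, one register holds $\sigma(z-\epsilon_v)$, and $W-2\ge2$ registers iterate $T$. By (P4), update $v$ takes $O(1+2^v/\log W)$ steps. It multiplies $1+\cost(z)+U$ by at most $4\cdot8^{2^{v+1}}\le2^{8\cdot2^v}$. Now $\sum_v2^v\le\beta$, $ed\lesssim k+1$ and $\rho>2$. So $z$ is computed with width $W-1$, and with the depth and cost stated in the lemma.

\emph{Removing the exceptional set.} Define
\[
\Gamma_t=\sigma\Big(\clip(2z-1/2)-\sum_{j\in\cS}\sum_{i=1}^d\sigma\big(2-\dist(2^jy_i,\bZ)/\delta\big)\Big),\qquad
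\Gamma=\clip\Big(\sum_{t=0}^{p-1}\Gamma_t\Big).
\]
Since $\dist(2^jy_i,\bZ)=T^{j+1}(y_i)/2$, passing from $z$ to $\Gamma_t$ needs three registers and $O(k+1)$ steps, and the subtracted terms cost $O(4^k)$. By (P2), $\Gamma$ has the required width, depth and cost.

Let $x\in A_0$. If $y\notin G$, one subtracted term exceeds $1$. If $y\in G$, its cube is unmarked, so $z\le1/4$. In both cases $\Gamma_t=0$. Hence $\Gamma(x)=0$.

Let $x\in A_1$, and fix $i,j$. For distinct shifts $t,t'$, the values of $2^jy_i$ differ by $2^j(t-t')/(2p)$. This multiple of $1/(2p)=4\delta$ is not an integer, as $p$ is odd. So at most one shift has $\dist(2^jy_i,\bZ)<2\delta$. Because $p>d|\cS|$, some shift makes all subtracted terms vanish. For this shift, $y\in G$ lies in a marked cube, so $z\ge3/4$ and $\Gamma_t=1$. Hence $\Gamma(x)=1$.\qed

\subsection{Proof of Theorem \ref{upper}}

Let $\rho_0=d+1$ if $\rho>d+1$, and $\rho_0=(d_*+\rho)/2$ otherwise. Put $J_\rho=W_{\rho_0}+2$ and $W=J-2$. Fix $h\in\cH^\alpha(1)$.

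\emph{Step 1: an expansion with bounded integer coefficients.} Let $r=\lceil\alpha\rceil+1$. The cardinal B-spline
\begin{equation}\label{spline}
\varphi(t)=\frac1{(r-1)!}\sum_{j=0}^r(-1)^j\binom rj\sigma(t-j)^{r-1}
\end{equation}
is supported on $[0,r]$ and is symmetric about $r/2$. Let $\varphi_{k,\nu}(x)=\prod_i\varphi(2^kx_i-\nu_i)$. Let $\Sigma_k$ be the span on $[0,1]^d$ of those $\varphi_{k,\nu}$ with $\nu\in[1-r:2^k-1]^d$. We use the following standard facts \cite{devore1988}, with constants independent of $k$:
\begin{itemize}
\item $\Sigma_k\subseteq\Sigma_{k+1}$, and the $\varphi_{k,\nu}$ are nonnegative with sum one;
\item $\max_\nu|c_\nu|\lesssim\|\sum_\nu c_\nu\varphi_{k,\nu}\|_\infty$;
\item there are $S_k\in\Sigma_k$ with $\|h-S_k\|_\infty\lesssim2^{-k\alpha}$.
\end{itemize}
Set $h_{-1}=0$. Given $h_{k-1}$, round the coefficients of $S_k-h_{k-1}\in\Sigma_k$ to the nearest multiples $2^{-k\alpha}a_{k,\nu}$ of $2^{-k\alpha}$, and put
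\[
h_k=h_{k-1}+2^{-k\alpha}\sum_\nu a_{k,\nu}\varphi_{k,\nu}.
\]
Then $\|S_k-h_k\|_\infty\le2^{-k\alpha}$, so $\|h-h_k\|_\infty\lesssim2^{-k\alpha}$. It follows that $\|S_k-h_{k-1}\|_\infty\lesssim2^{-k\alpha}$. Thus the integers $a_{k,\nu}$ are bounded by a constant.

\emph{Step 2: reduction to products.} Let $R=r+1$. Group the indices $\nu$ by the value of $a_{k,\nu}$ and by their residue modulo $R$. This writes $\sum_\nu a_{k,\nu}\varphi_{k,\nu}$ as a combination of $O(1)$ functions $\sum_{\nu\in\Lambda}\varphi_{k,\nu}$ with bounded coefficients, where each $\Lambda$ lies in one class $\nu^0+R\bZ^d$.

Within a class, distinct supports are at distance at least $2^{-k}$. Let $A_1$ be the part of $[0,1]^d$ covered by the supports with $\nu\in\Lambda$. Let $A_0$ be the part covered by the other supports of the class. Take $\Gamma$ from Lemma \ref{separate}, with exponent $\rho_0$ and a parameter $\beta_k\ge1$ to be chosen. Then
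\[
\sum_{\nu\in\Lambda}\varphi_{k,\nu}=\Gamma\sum_{\nu\in\nu^0+R\bZ^d}\varphi_{k,\nu}=\Gamma\prod_{i=1}^d\varphi(r/2-u_i),
\]
where
\[
u_i=\dist(2^kx_i-\nu^0_i-r/2,R\bZ)=\frac R2\,T^{k+2}\Big(\frac{x_i+2^{-k}\tau_i}{2R}\Big)
\]
and $\tau_i\in[0,R)$ is congruent to $-\nu_i^0-r/2$ modulo $R$.

By \eqref{spline}, $h_k-h_{k-1}$ is therefore a combination of $O(1)$ products $\Gamma v_1\cdots v_{d(r-1)}$, with coefficients $O(2^{-k\alpha})$. Each factor $v$ has the form $\sigma(r/2-u_i-j)/r\in[0,1]$. It needs two registers and $O(k+1)$ steps, and costs $O(4^k)$.

We evaluate a product by computing $\Gamma$ and then multiplying by one factor at a time, using Lemma \ref{product}. This fits in width $W\ge4$ and has error $O(4^{-Nl})$. Add all products of all levels $k\le\bar k$ by a single application of (P2). By Lemma \ref{compile}, we obtain a CNN $f$ with $W+2=J$ channels such that
\begin{align}
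\|h-f\|_\infty&\lesssim2^{-\bar k\alpha}+4^{-Nl},\label{err}\\
\text{depth}&\lesssim\sum_{k=0}^{\bar k}\Big(\frac{2^{kd}}{J^2\beta_k}+\frac{\beta_k}{\log J}+(k+1)^2+N2^l\Big),\label{dep}\\
\kappa&\lesssim N^{d(r-1)}J^3\sum_{k=0}^{\bar k}2^{k(\rho_0-\alpha)+9\beta_k}.\label{kap}
\end{align}

\emph{Step 3: choice of parameters.} We may assume that $L$ exceeds any given constant. Otherwise $J$ is bounded too, and $f=0$ suffices. Let $M'=M/(C_0J^4)\ge1$, let $\varepsilon\in(0,1/9)$ be a small constant, and put
\[
\lambda(k)=\min\{1+k+\log_2M',\,L\log J\}.
\]
Let $\bar k\ge0$ be the largest integer such that
\begin{equation}\label{choice}
2^{\bar kd}\le\varepsilon^2J^2L\,\lambda(\bar k)\qquad\text{and}\qquad2^{\bar k(\rho-\alpha)}\le M'.
\end{equation}
Zero qualifies when $L\ge\varepsilon^{-2}$. The first condition forces $\bar k+1\lesssim\log(JL)\lesssim L^{1/4}$. Set
\[
\beta_k=1+\varepsilon\lambda(\bar k)2^{k-\bar k},\qquad l=\lceil\tfrac14\log_2L\rceil,\qquad N=\lceil\alpha(\bar k+1)/l\rceil .
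\]
Then $N\lesssim\log J\le L^{1/4}$, and \eqref{err} is $O(2^{-\bar k\alpha})$. The implied constants so far, and in the next two displays, do not depend on $\varepsilon$ or $C_0$.

Since $d\ge2$, summing the geometric series in \eqref{dep} gives
\[
\text{depth}\lesssim\frac{2^{\bar kd}}{\varepsilon J^2\lambda(\bar k)}+\frac{\varepsilon\lambda(\bar k)}{\log J}+L^{3/4}\le2\varepsilon L+L^{3/4}.
\]
So the depth is at most $L$ if $\varepsilon$ is small and $L$ is large.

The sequence $(1+k)2^{-k}$ is nonincreasing, so $\beta_k\le2+\varepsilon k+\varepsilon\log_2M'$. Moreover, $2^{k(\rho-\alpha)}\le M'$ for all $k\le\bar k$, whatever the sign of $\rho-\alpha$. Hence $(M')^{9\varepsilon}\le M'2^{-k(1-9\varepsilon)(\rho-\alpha)}$, and \eqref{kap} yields
\[
\kappa\lesssim J^4M'\sum_{k\ge0}2^{k(\rho_0-\rho+9\varepsilon(1+\rho-\alpha))}.
\]
Fix $\varepsilon$ so small that this series also converges. Then $\kappa\le CJ^4M'$, with $C$ independent of $C_0$. Taking $C_0=C\lor1$ gives $f\in\CNN(s,J,L,M)$.

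Finally, $\bar k+1$ violates one of the conditions \eqref{choice}. If it violates the second, then $\alpha<\rho$ and $2^{-\bar k\alpha}\lesssim(M/J^4)^{-\alpha/(\rho-\alpha)}$. If it violates the first, then $2^{\bar kd}\gtrsim J^2L\lambda(\bar k+1)\ge J^2L$. This gives $\log(JL)\lesssim\bar k+2$, and so $\log(LM)\lesssim\bar k+2+\log_2M'$. Therefore $2^{\bar kd}\gtrsim J^2L\min\{\log(LM),L\log J\}$. In both cases the error has the stated bound.\qed

\subsection{Proof of Theorem \ref{lower}}

Let $K\ge2$ be an integer, $n=K^d$, and let $x^1,\dots,x^n$ be the points of $K^{-1}[K]^d$. Sums of disjoint rescaled bump functions show that there is $c\in(0,1)$, independent of $K$, with the following property. For each $\zeta\in\{-1,1\}^n$, some $h\in\cH^\alpha(1)$ has $h(x^i)=2cK^{-\alpha}\zeta_i$ for all $i$.

Suppose that $E(J,L,M)<cK^{-\alpha}$. Then for each $\zeta$ there is $f_\zeta\in\CNN(s,J,L,M)$ with
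\[
\zeta_if_\zeta(x^i)>cK^{-\alpha},\qquad i\in[n].
\]
This has four consequences.

First, the $2^n$ functions $f_\zeta$ are more than $2cK^{-\alpha}$ apart. By \eqref{entropy}, $K^d\lesssim J^2L\log(JLMK)$, which implies $K^d\lesssim J^2L\log(JLM)$.

Second, the grid is shattered. ReLU networks with $P$ parameters, $U$ units and $L$ layers have VC-dimension $O(PL\log P)$, and also $O(PU)$ \cite{bartlett2019}. Our CNNs are fully connected networks of width $dJ$, so $K^d\lesssim J^2L\min\{L\log(JL),JL\}$.

Third, let the signs alternate along a grid line parallel to the first axis. On $K-1$ consecutive intervals of that line, $f_\zeta$ has slopes of alternating sign and of size at least $cK^{1-\alpha}$. By \eqref{ball} and Lemma \ref{variation}, $K^{2-\alpha}\lesssim M$.

Fourth, choose $\zeta_i$ to be the sign of $\xi_i$ in Theorem \ref{gauss}. With \eqref{ball}, this gives $nK^{-\alpha}\lesssim M\sqrt{n\log n}$, that is, $K^{d/2-\alpha}\lesssim M\sqrt{\log K}$. For $\alpha<d/2$, it follows that $K^{d/2-\alpha}\lesssim M\sqrt{\log M}$.

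For each of these bounds on $K$, in the relevant range of $\alpha$, take the least integer $K\ge2$ that violates it. Then $E(J,L,M)\ge cK^{-\alpha}$. This proves \eqref{low1}--\eqref{low3}.\qed

\subsection{Proof of Corollary \ref{sharp}}

Suppose $\alpha<\rho$, and let $M''=M/J^4$. In parts (1) and (2) we have $J^2L\lesssim(M'')^{1/\gamma}$ and $1/\gamma<d/(\rho-\alpha)$. Hence $J^2L\log(LM)\lesssim(M'')^{d/(\rho-\alpha)}$. So the first term in Theorem \ref{upper} dominates, as it trivially does when $\alpha\ge\rho$. This term matches \eqref{low1} when $J$ is fixed, and also when $J\le M\le J^L$. The finitely many depths $L<\log^4J$ in part (1) are covered by $E\le1$.

For part (3), take $J=J_\rho$ and let $L\to\infty$ in Theorem \ref{upper}, with $\rho$ arbitrarily close to $d_*$. The lower bound is \eqref{low2} if $d\le4$, and \eqref{low3} if $d>4$.\qed

\section{Proofs for Sections \ref{sec:reg} and \ref{sec:class}}

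Both theorems follow from a standard oracle inequality, which we prove in the form needed.

\begin{lemma}\label{oracle}
For $f\in\cF$, let $\ell_f(X,Y)$ have mean $\cR(f)\ge0$ and empirical mean $\cR_n(f)$. Let $b\ge1$ and $\nu\in[0,1]$. Assume that $|\ell_f-\ell_g|\le U\|f-g\|_\infty$ for some $U=U(X,Y)$ with $\bE U\le b$, and that $\bE|\ell_f|^j\le j!\,b^j\cR(f)^\nu$ for all integers $j\ge2$. If $\log\cN(1/n,\cF)\le H$ with $1\le H\le n$, then a minimizer $\widehat f$ of $\cR_n$ satisfies
\[
\bE\,\cR(\widehat f)\le2\inf_{f\in\cF}\cR(f)+C(b,\nu)(H/n)^{1/(2-\nu)}.
\]
\end{lemma}
\begin{proof}
Take a $2/n$-net of at most $e^H$ elements inside $\cF$. Let $t>0$ and $u=(H+t)/n$. By Bernstein's inequality \cite[Theorem 2.10]{blm2013} and a union bound, with probability at least $1-e^{-t}$ every $g$ in the net satisfies
\[
\cR(g)-\cR_n(g)\le2b\sqrt{\cR(g)^\nu u}+bu\le\tfrac12\cR(g)+C\big(u^{1/(2-\nu)}+u\big).
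\]
The second step is Young's inequality. Integration in $t$ gives $\bE\max_g(\cR(g)-2\cR_n(g))\lesssim(H/n)^{1/(2-\nu)}$. Passing from the net to $\widehat f$ adds at most $6b/n$. Finally, $\bE\,\cR_n(\widehat f)\le\inf_f\cR(f)$.
\end{proof}

In both applications the risk is bounded, so we may assume that $n$ is large. Put $H_n=L_n\log(L_nM_n)$. Since $M_n\le e^{L_n}$, we have $H_n\le2L_n^2$. As $H_n$ is of the order of a positive power of $n$, this gives $\log n\lesssim\log L_n$. Truncation does not increase covering numbers. So by \eqref{entropy}, we can take $H\asymp H_n$ in Lemma \ref{oracle}.

\subsection{Proof of Theorem \ref{regression}}

Let $\ell_f=(f(X)-Y)^2-(h(X)-Y)^2$, so that $\cR(f)=\|f-h\|_{L^2(\mu)}^2$. The Lipschitz condition holds with $U=2B+2|Y|$. By \eqref{noise}, $\bE[|Y|^j|X]\le2\,j!\,\tau^j$. Since $|\ell_f|^j\le(2B)^{j-2}(f(X)-h(X))^2U^j$, the moment condition holds with $\nu=1$. Corollary \ref{sharp}(1), applied to $h/R$ with norm bound $M_n/R$, gives $\inf_f\cR(f)\lesssim H_n^{-2\alpha/d}$. The risk is therefore $O(H_n^{-2\alpha/d}+H_n/n)$, and both terms have the stated order.\qed

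\subsection{Proof of Theorem \ref{hinge}}

For $|f|\le1$, the excess hinge loss is $\ell_f=Y(f^*(X)-f(X))$. Its mean is $\cR_\phi(f)=\bE[|f-f^*|\,|2\eta-1|]$. By \eqref{tsybakov},
\[
\bE|f-f^*|\le\cR_\phi(f)/t+2c_qt^q\qquad\text{for all }t>0.
\]
Optimizing over $t$ and using $|\ell_f|\le2$ verifies the assumptions of Lemma \ref{oracle} with $U=1$ and $\nu=q/(q+1)$.

Let $M_n'=M_nH_n^{-\alpha/d}$, and choose $\gamma'$ with $\sigma(\rho-\alpha)/d<\gamma'<\gamma-\alpha/d$. Since $H_n\lesssim M_n^{1/\gamma}\log M_n$, the ratio $M_n'/M_n^{\gamma'/\gamma}$ tends to infinity. In particular, $M_n'/L_n^{\gamma'}\to\infty$ and $\log(L_nM_n')\asymp\log(L_nM_n)$. Corollary \ref{sharp}(1) then gives $g\in\CNN(s,J,L_n,M_n')$ with
\[
\|g-(2\eta-1)\|_\infty\le u:=CH_n^{-\alpha/d}
\]
for a constant $C\ge1$. Thus $g/u\in\CNN(s,J,L_n,M_n)$. As in \cite{yfz}, the function $f=\pi_1(g/u)$ agrees with $f^*$ wherever $|2\eta-1|\ge2u$. Hence $\cR_\phi(f)\le4u\,c_q(2u)^q$. Lemma \ref{oracle} yields
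\[
\bE\,\cR_\phi(\widehat f_n)\lesssim H_n^{-(q+1)\alpha/d}+(H_n/n)^{\frac{q+1}{q+2}}\asymp n^{-\frac{(q+1)\alpha}{(q+2)\alpha+d}},
\]
as claimed.\qed

\end{document}
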